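# Exact Conditions for Scale-Invariant Nonsingularity and Unique Solvability of Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing Newton methods for the weighted complementarity problem (wCP) over a symmetric cone rely on a monotonicity assumption to keep their Newton matrices nonsingular. We ask for which weights this assumption is necessary, if nonsingularity is to hold under every scaling of the problem by an automorphism of the cone. On an irreducible cone of rank at least two, it is necessary exactly for the weights of rank one. On a general symmetric cone, the Cartesian $P_0$-property is necessary exactly for the weights that have rank one in every factor other than a half-line. We then prove that a linear wCP has exactly one solution for all weights, right-hand sides and scalings if and only if its transformation has both the globally uniquely solvable (GUS) property and the Cartesian $P_0$-property. Consequently, the GUS property implies unique solvability for all weights on no symmetric cone other than the nonnegative orthant.

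**Keywords** Weighted complementarity problem · Smoothing Newton method · Euclidean Jordan algebra · Cartesian $P_0$-property · Globally uniquely solvable property

## 1 Introduction

Weighted complementarity problems were proposed by Potra [14] as a framework for computing equilibria. Let $(\mathbf V,\langle\cdot,\cdot\rangle,\circ)$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $\mathbf K$. Given a weight $w\in\mathbf K$ and a continuously differentiable map $F:\mathbf V\times\mathbf V\times\mathbf R^m\to\mathbf V\times\mathbf R^m$, the problem is to solve

$$\text{(wCP)}\qquad x\in\mathbf K,\quad s\in\mathbf K,\quad F(x,s,y)=0,\quad x\circ s=w.\tag{1}$$

For a linear transformation $M$ of $\mathbf V$ and $q\in\mathbf V$, its standard linear form is

$$\text{wLCP}(M,q,w)\qquad x\in\mathbf K,\quad s=Mx+q\in\mathbf K,\quad x\circ s=w.\tag{2}$$

The transformation $M$ has the *GUS property* [7] if wLCP$(M,q,0)$ has exactly one solution for every $q$.

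On the nonnegative orthant, the weight affects neither nonsingularity nor unique solvability. The Newton matrices of (2) are all nonsingular precisely when $M$ is a $P_0$-matrix [10]. The GUS property means that $M$ is a $P$-matrix [15], and Chi, Gowda and Tao [2] showed that (2) then has exactly one solution for every weight. On general symmetric cones, the same paper proves existence results, but its uniqueness theorem is confined to the orthant.

For nonsingularity on general cones, several sufficient conditions are available. Tang, Zhou and Zhang [18] recently designed a cubically convergent smoothing Newton method for (1). It uses a matrix $\mathrm J_{\mathrm H}(z,\hat z)$ in which $F$ and the smoothing function are differentiated at two different points. They prove that this matrix is nonsingular under a rank and monotonicity assumption, by an argument that goes back to [16, 20]. For $w=0$, the Cartesian $P_0$-property [1, 11] and other nonmonotone conditions [4] have been used. Tunçel and Wolkowicz [19] studied the related question of which iterates give a well-defined direction for all semidefinite programs.

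Since $z$ and $\hat z$ are independent, nonsingularity of $\mathrm J_{\mathrm H}(z,\hat z)$ for all $\hat z$ is a condition on one derivative of $F$ and on the weight. This suggests the following question: *for which weights is the monotonicity assumption really needed?*

Monotonicity, the Cartesian $P_0$-property and the GUS property are unchanged when the variables are scaled by automorphisms of the factors of $\mathbf K$. Such invariance was studied by Gowda and Sznajder [8]. We therefore require nonsingularity, or uniqueness, in every scaling. The answer is governed by the ratio $\rho(w)$ of the second largest to the largest eigenvalue of $w$, defined in Sect. 2.

- If the Cartesian $P_0$-property fails, then for every weight with sufficiently small $\rho(w)$ some scaled Newton matrix is singular. If $F$ is affine, some scaled and shifted problem also has two solutions (Theorem 2).
- On every symmetric cone other than the orthant and for every $\delta>0$, there is a linear problem without the Cartesian $P_0$-property whose scaled Newton matrices are all nonsingular whenever $\rho(w)\ge\delta$ (Theorem 3). So a single weight forces the property exactly when $\rho(w)=0$ (Corollary 1).
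- Problem (2) has exactly one solution for all weights, right-hand sides and scalings if and only if $M$ has the GUS and Cartesian $P_0$-properties (Theorem 4). The implication proved in [2] fails on every symmetric cone other than the orthant (Corollary 2).

To our knowledge, these are the first exact conditions of either kind for nonzero weights on nonpolyhedral cones. The scalings cannot be omitted from the necessity statements (Example 1), and we do not characterize the larger class obtained without them.

Section 2 describes the Newton matrices, and Sect. 3 contains the main construction. Nonsingularity is treated in Sect. 4 and unique solvability in Sect. 5. Section 6 gives examples, and Sect. 7 concludes.

## 2 Reformulation of the wCP and Its Newton Matrices

Write $\mathbf V=\mathbf V_1\times\cdots\times\mathbf V_\ell$ with simple factors, and denote the components of $x$ by $x_\nu$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The relations $x\succeq s$ and $x\succ s$ mean $x-s\in\mathbf K$ and $x-s\in\operatorname{int}\mathbf K$. Let $\mathcal L_xs=x\circ s$ and $\mathcal P_x=2\mathcal L_x^2-\mathcal L_{x^2}$. The *support* of $x$ is the sum of its spectral idempotents with nonzero eigenvalues. For an idempotent $p$, the Peirce subalgebras are denoted by $\mathbf V(p,1)$ and $\mathbf V(p,0)$.

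A *scaling* is a linear bijection $g$ of $\mathbf V$ that maps the cone of each factor onto itself. Its inverse adjoint $g^{-*}$ is again a scaling. We use the following facts from [6].

- **(F1)** $\mathcal P_x\mathbf K\subseteq\mathbf K$. If $x\succ0$, then $\mathcal P_x$ is a self-adjoint scaling with inverse $\mathcal P_{x^{-1}}$. Scalings preserve the rank of elements of $\mathbf K$, and $(gx)^{-1}=g^{-*}x^{-1}$ for $x\succ0$.
- **(F2)** If $a\succ0$, then $\mathcal L_a^{-1}=\int_0^\infty\mathcal P_{\exp(-ta/2)}\,dt$ maps $\mathbf K$ into $\mathbf K$.
- **(F3)** Orthogonal elements of $\mathbf K$ have orthogonal supports. If $x,s\in\mathbf V$ have orthogonal supports, then $x\circ s=0$ and $\mathcal L_x\mathcal L_s=\mathcal L_s\mathcal L_x$.
- **(F4)** In a simple algebra, two elements with the same eigenvalues are related by an algebra automorphism, which is an orthogonal scaling.

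On a simple algebra of rank at least two, let $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$ be the eigenvalues of $w\in\mathbf K$, and set

$$\rho(w)=\lambda_2(w)/\lambda_1(w)\quad(w\neq0),\qquad\rho(0)=1.$$

On $\mathbf R$ set $\rho\equiv0$, and in general set $\rho(w)=\max_\nu\rho(w_\nu)$. Thus $\rho(w)=0$ means that $w$ has rank one in every factor other than $\mathbf R$. Note that $\rho(w+\mu^2e)\ge\rho(w)$.

Let

$$\Gamma_w=\{(x,s)\in\mathbf K\times\mathbf K:\ x\circ s=w\},\qquad\phi_w(d)=\sqrt{d^2+4w}.$$

By [17, Theorem 3], $(x,s)\in\Gamma_w$ if and only if $x+s=\phi_w(x-s)$. Hence $\Gamma_w$ is parametrized bijectively by

$$x_w(d)=\tfrac12(\phi_w(d)+d),\qquad s_w(d)=\tfrac12(\phi_w(d)-d),\qquad d\in\mathbf V.\tag{3}$$

If $w\succ0$, this parametrization is smooth. Moreover, every $(x,s)\in\Gamma_w$ then has $x,s\succ0$, since a nonzero idempotent annihilated by $x$ or $s$ would be orthogonal to $w$.

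The smoothing function of [18] is $\psi(\mu,x,s)=x+s-\phi_{w+\mu^2e}(x-s)$. For $z=(\mu,x,s,y)$ and $\hat z=(\hat\mu,\hat x,\hat s,\hat y)$ with $\mu,\hat\mu>0$, the Newton matrix is

$$\mathrm J_{\mathrm H}(z,\hat z)=\begin{bmatrix}1&0&0&0\\0&F'_x(x,s,y)&F'_s(x,s,y)&F'_y(x,s,y)\\\psi'_\mu(\hat\mu,\hat x,\hat s)&\psi'_x(\hat\mu,\hat x,\hat s)&\psi'_s(\hat\mu,\hat x,\hat s)&0\end{bmatrix}.$$

The problem *scaled by $g$* is (1) with $F$ replaced by $F^g(x,s,y)=F(g^{-1}x,g^*s,y)$ and with the same weight. We denote its Newton matrix by $\mathrm J^g_{\mathrm H}$. In (2), scaling replaces $M$ by $M^g=g^{-*}Mg^{-1}$ and $q$ by $g^{-*}q$.

Let $(a,b)$ be the point of $\Gamma_{w+\hat\mu^2e}$ with $a-b=\hat x-\hat s$. Every point of this set arises from some $\hat z$. Differentiation gives

$$\psi'_x\Delta x+\psi'_s\Delta s=2\mathcal L_{a+b}^{-1}(b\circ\Delta x+a\circ\Delta s).$$

So, at $z=(\mu,gx,g^{-*}s,y)$, the null vectors of $\mathrm J^g_{\mathrm H}(z,\hat z)$ are the vectors $(0,gu,-g^{-*}v,\Lambda)$ such that

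$$F'(x,s,y)(u,-v,\Lambda)=0,\qquad b\circ gu=a\circ g^{-*}v.\tag{4}$$

We consider the following form of the Cartesian $P_0$-property. For $\ell=1$, it is exactly the rank and monotonicity assumption of [18].

**Assumption 1** At every point, $\operatorname{rank}F'_y=m$. Moreover, whenever $F'(x,s,y)(u,v,\Lambda)=0$ and $(u,v)\ne0$, there is an index $\nu$ with $(u_\nu,v_\nu)\ne0$ and $\langle u_\nu,v_\nu\rangle\ge0$.

The next two lemmas give the known sufficiency argument [16, 18, 20] in the form needed later.

**Lemma 1** *Let $W\in\mathbf K$, $(a,b)\in\Gamma_W$, $b\circ u=a\circ v$ and $u=a\circ\xi$. Then*

$$2\langle u,v\rangle=\langle\xi^2,W\rangle+\langle\mathcal P_\xi a,b\rangle,\tag{5}$$

*and both terms on the right are nonnegative. In particular, if $W\succ0$, every nonzero solution $(u,v)$ of $b\circ u=a\circ v$ satisfies $\langle u,v\rangle>0$.*

*Proof* We have $\langle u,v\rangle=\langle\xi,a\circ v\rangle=\langle\xi,b\circ u\rangle=\langle\mathcal L_\xi^2a,b\rangle$. Substituting $2\mathcal L_\xi^2=\mathcal L_{\xi^2}+\mathcal P_\xi$ gives (5), and (F1) gives the signs. If $W\succ0$, then $\mathcal L_a$ is invertible. So $\xi$ exists, and it is nonzero unless $u=v=0$. □

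**Lemma 2** *Under Assumption 1, $\mathrm J^g_{\mathrm H}(z,\hat z)$ is nonsingular for all $w$, $g$, $z$ and $\hat z$.*

*Proof* Suppose that (4) holds. By Lemma 1, each factor has $(u_\nu,v_\nu)=0$ or $\langle u_\nu,-v_\nu\rangle<0$. Assumption 1 gives $u=v=0$, and then $\Lambda=0$. □

By (3), the solutions of (2) correspond to those of $\Theta_w(d)=q$, where

$$\Theta_w(d)=s_w(d)-Mx_w(d).$$

**Lemma 3** *Suppose that wLCP$(M,0,0)$ has only the zero solution. If $\{w^k\}\subset\mathbf K$ and $\{\Theta_{w^k}(d^k)\}$ are bounded, then $\{d^k\}$ is bounded.*

*Proof* The map $(w,d)\mapsto\Theta_w(d)$ is continuous, and $\Theta_w(d)/\|d\|=\Theta_{w/\|d\|^2}(d/\|d\|)$. An unbounded sequence would therefore produce a unit vector $d$ with $\Theta_0(d)=0$. □

## 3 Realizing Pairs with Positive Inner Product

In this section we prove a converse of Lemma 1. On a simple algebra, every pair with $\langle u,v\rangle>0$ satisfies, after scaling, an equation $b\circ u=a\circ v$ in which the product $a\circ b$ is any prescribed weight with small enough $\rho$. Singular pairs must be included, because the kernel of $F'$ may contain no others.

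We begin with the algebra $\mathbf S^n$ of Hermitian matrices over the real numbers, complex numbers or quaternions, where $\langle u,v\rangle=\operatorname{Re}\operatorname{tr}(uv)$. The unit vectors are denoted by $\mathbf e_i$. For invertible $G$, we call $(u,v)$ and $(GuG^*,G^{-*}vG^{-1})$ *equivalent*. Equivalent pairs have the same inner product. A pair is *reduced* if $\ker u\perp\ker v$.

For $\omega\in\mathbf R^n_{++}$, define

$$(T_\omega u)_{ij}=\omega_{\max\{i,j\}}u_{ij},\qquad E(G,\omega)=T_\omega(GuG^*)-G^{-*}vG^{-1}.$$

The operator $T_\omega$ is the Hessian at the identity of a weighted Cholesky barrier of the kind used by Chua [3]. We call $(u,v)$ *regular* if $E$ has a zero at which the differential of $E$ is onto and the last diagonal entry of $GuG^*$ is nonzero.

Being reduced and being regular are both preserved by equivalence, by negating both matrices, and by exchanging $u$ and $v$. For the exchange, replace $(G,\omega)$ by $(G^{-*},1/\omega)$. We will repeatedly use the implicit function theorem in the following form: a zero with surjective differential persists, with the same property, under small smooth deformations of the map.

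**Lemma 4** *Let $(u_1,v_1)$ be a regular pair of order $n-1$.*

*(i) If $\alpha,\beta\in\mathbf R$ and $\alpha\beta>0$, then $u=u_1\oplus\alpha$ and $v=\begin{pmatrix}v_1&\xi\\\xi^*&\beta\end{pmatrix}$ form a regular pair for every vector $\xi$.*

*(ii) If $(u_1,v_1)$ is reduced and $\beta\in\mathbf R\setminus\{0\}$, then $(u_1\oplus0,\ v_1\oplus\beta)$ is regular.*

*Proof* Write $\omega=(\omega',\omega_n)$, $\hat u=G_1u_1G_1^*$ and $\hat v=G_1^{-*}v_1G_1^{-1}$. We take $(G_1,\omega')$ near a zero that witnesses the regularity of $(u_1,v_1)$. The blocks of $E$ are denoted by $E_{11},E_{12},E_{22}$.

(i) For $\varepsilon,\kappa>0$, put

$$\gamma=\sqrt{\varepsilon\kappa},\qquad\omega_n=\frac1{\varepsilon^2\kappa},\qquad\hat G=\begin{pmatrix}G_1&\zeta\\0&1\end{pmatrix},\qquad G=(I\oplus\gamma)\hat G.$$

With $v'=\hat G^{-*}v\hat G^{-1}$, multiplication gives

$$E_{11}=T_{\omega'}(\hat u+\alpha\zeta\zeta^*)-\hat v,\qquad\varepsilon\gamma E_{12}=\alpha\zeta-\varepsilon v'_{12},\qquad\gamma^2E_{22}=\kappa\alpha-v'_{22}.$$

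The right-hand sides are smooth at $\varepsilon=0$. There they vanish at the witnessing zero, with $\zeta=0$ and $\kappa=\beta/\alpha$. Their differential with respect to $(G_1,\omega')$, $\zeta$ and $\kappa$ is block triangular with surjective diagonal blocks. So the zero persists for small $\varepsilon>0$. The last diagonal entry of $GuG^*$ is $\gamma^2\alpha\ne0$.

(ii) For $\varepsilon,\gamma>0$, put

$$G=\begin{pmatrix}I&0\\\varepsilon\zeta^*&1\end{pmatrix}\begin{pmatrix}I&-\varepsilon\chi\\0&1\end{pmatrix}\begin{pmatrix}G_1&0\\0&(\varepsilon\gamma)^{-1}\end{pmatrix}.$$

Then $(E_{11},E_{12}/\varepsilon,E_{22}/\varepsilon^2)$ is polynomial in $\varepsilon$. Its value at $\varepsilon=0$ is

$$\big(T_{\omega'}\hat u-\hat v,\quad\omega_n\hat u\zeta-\hat v\chi,\quad\omega_n\zeta^*\hat u\zeta-\chi^*\hat v\chi-\gamma^2\beta\big).\tag{6}$$

At the witnessing zero, $\hat v\mathbf e_{n-1}=\omega_{n-1}\hat u\mathbf e_{n-1}$ and $\alpha:=\hat u_{n-1,n-1}\ne0$. Choose $\theta\in\{1/2,2\}$ with $(1-\theta)\alpha\beta>0$. Then (6) vanishes for

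$$\omega_n=\theta\omega_{n-1},\qquad\zeta=\mathbf e_{n-1},\qquad\chi=\theta\mathbf e_{n-1},\qquad\gamma^2=\theta(1-\theta)\omega_{n-1}\alpha/\beta.$$

The differential of (6) with respect to $(G_1,\omega')$, $(\zeta,\chi)$ and $\gamma$ is block triangular. Its first and third diagonal blocks are onto. So is the second, because $\ker\hat u\cap\ker\hat v=\{0\}$ implies that the ranges of $\hat u$ and $\hat v$ span the whole space. Hence the zero persists for small $\varepsilon>0$. The last diagonal entry of $GuG^*$ is $\varepsilon^2\zeta^*\hat u\zeta\neq0$. □

**Lemma 5** *Every reduced pair $(u,v)$ with $\tau:=\langle u,v\rangle>0$ is regular.*

*Proof* We use induction on the order $n$. For $n=1$, take $G=1$ and $\omega=v/u$. Let $n\ge2$, and define

$$R_{u,v}(\eta)=\frac{\eta^*uvu\eta}{\eta^*u\eta}\qquad(\eta^*u\eta\ne0).$$

The sets of values of $R_{u,v}$ and $R_{v,u}$ are unchanged by equivalence and by negating both matrices.

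*Case 1: one of these two functions takes a value in $(0,\tau)$.* After an exchange, $R_{u,v}(\eta)\in(0,\tau)$ for all $\eta$ in a nonempty open set. Choose $\eta$ in this set so that $v\xi=\eta$ has no solution with $\eta^*\xi=0$. It suffices to take $\eta$ outside the range of $v$ if $v$ is singular, and $\eta^*v^{-1}\eta\ne0$ otherwise.

Let the columns of $G^*$ be a basis of $(u\eta)^\perp$ followed by $\eta$. Passing to the equivalent pair, we obtain $\eta=\mathbf e_n$ and the block form of Lemma 4(i), with $\alpha\beta=R_{u,v}(\eta)$. Hence $\langle u_1,v_1\rangle=\tau-\alpha\beta>0$.

If $v_1\xi_1=0$, then $v(\xi_1,0)$ is a multiple of $\mathbf e_n$, and it vanishes by the choice of $\eta$. Thus $\ker v_1\oplus0\subseteq\ker v$. Also $\ker u_1\oplus0=\ker u$, so $(u_1,v_1)$ is reduced. The induction hypothesis and Lemma 4(i) finish this case.

*Case 2: neither function takes a value in $(0,\tau)$.* This property and the value of $\tau$ pass to the closure of the equivalence class. Following the idea of Kempf and Ness [9], let $(\bar u,\bar v)$ minimize $\|\bar u\|^2+\|\bar v\|^2$ on this closure. Differentiating along $G=\exp(tS)$, for Hermitian $S$, gives $\bar u^2=\bar v^2$.

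It follows that $\bar u^2$ and $\bar u\circ\bar v$ commute with $\bar u$ and $\bar v$. Consider a common eigenspace on which $\bar u^2=\lambda^2I\neq0$ and $\bar u\circ\bar v=\theta I$. There $k=\bar v-\theta\lambda^{-2}\bar u$ anticommutes with $\bar u$, and $\bar u\bar v\bar u=\theta\bar u-\lambda^2k$. Suppose that $k\ne0$. Choosing the sign of $\lambda$ suitably, we find a unit vector $\eta_1$ with $\bar u\eta_1=\lambda\eta_1$ and $k\eta_1\ne0$. Then $\eta_2=k\eta_1/\|k\eta_1\|$ satisfies $\bar u\eta_2=-\lambda\eta_2$, and

$$R_{\bar u,\bar v}(\eta_1+t\eta_2)=\theta-\frac{2\lambda\|k\eta_1\|\,t}{1-t^2}\qquad(-1<t<1).$$

This takes every real value, which is impossible. So $k=0$ on each such eigenspace. After a unitary change of basis, $\bar u$ and $\bar v$ are therefore diagonal, with $|\bar u_{ii}|=|\bar v_{ii}|$.

The products $\bar u_{ii}\bar v_{ii}$ sum to $\tau$, and the nonzero ones are values of both functions. So one of them, say the first, is at least $\tau$. Suppose that $\bar u_{jj}\bar v_{jj}<0$ for some $j$. Then $\bar u_{11}\bar u_{jj}>0$ or $\bar v_{11}\bar v_{jj}>0$. The corresponding function is continuous on the segment from $\mathbf e_1$ to $\mathbf e_j$ and passes through $(0,\tau)$, a contradiction. Hence all other products vanish. After negating both matrices if necessary,

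$$\bar u=\bar v=\sqrt\tau\,\mathbf e_1\mathbf e_1^*.$$

We may take $(u,v)$ arbitrarily close to this pair. Consider the map sending $G$ to the subdiagonal parts of the first columns of $G\bar uG^*$ and $G^{-*}\bar vG^{-1}$. Its differential at $I$ is $S\mapsto\sqrt\tau(S_{21},-S_{12}^*)$ in block notation, which is onto. So we may further assume that

$$u=\alpha\oplus u_0,\qquad v=\beta\oplus v_0,\qquad\alpha,\beta>0,\qquad\|u_0\|\|v_0\|<\tau.$$

Since $R_{u,v}(\mathbf e_1)=\alpha\beta>0$, we have $\alpha\beta\ge\tau$, and thus $\langle u_0,v_0\rangle\le0$.

If $u_0$ had an eigenvector $\eta$ with a positive eigenvalue, then $R_{u,v}$ would be less than $\tau$ at $(0,\eta)$. It would then take a value in $(0,\tau)$ on the segment from $\mathbf e_1$ to $(0,\eta)$. Hence $u_0\preceq0$, and likewise $v_0\preceq0$. By (F3), we may take $u_0$ and $v_0$ diagonal with $u_0v_0=0$.

As the pair is reduced, exactly one of $u_{nn}$ and $v_{nn}$ is zero. After an exchange, the pair has the form in Lemma 4(ii), with $(u_1,v_1)$ reduced and $\langle u_1,v_1\rangle=\tau$. The induction hypothesis and Lemma 4(ii) finish the proof. □

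**Theorem 1** *Let $\mathbf V$ be simple and $\langle u,v\rangle>0$. There is $\delta\in(0,1]$ with the following property. For every $W\in\mathbf K$ with $\rho(W)<\delta$ and every sufficiently small $t\ge0$, there are a scaling $g$ and $a,b\in\mathbf K$ such that $\tilde u=gu$ and $\tilde v=g^{-*}v$ satisfy*

$$b\circ\tilde u=a\circ\tilde v,\qquad a\circ b=W+t^2\,\tilde u\circ\tilde v,\qquad a\pm t\tilde u\in\mathbf K,\qquad b\pm t\tilde v\in\mathbf K.\tag{7}$$

*Proof* If $\mathbf V=\mathbf R$, take $g=1$, $a=\sqrt{(W+t^2uv)u/v}$ and $b=av/u$.

Let the rank be $r\ge2$. Multiplying $a$, $b$ and $t$ by a common constant, we may assume that $W$ has eigenvalues $1\ge\lambda_2\ge\cdots\ge\lambda_r$. By (F4), it suffices to obtain (7) for some element with these eigenvalues.

*Step 1: removing a common zero block.* Let $\mathbf V=\mathbf S^r$. If the pair is not reduced, there are $\eta\in\ker u$ and $\xi\in\ker v$ with $\eta^*\xi\ne0$. Let the columns of $G^*$ be a basis of $\xi^\perp$ followed by $\eta$. Both matrices of the equivalent pair then have a zero last row and column. Repeating this, we reach $(u_1\oplus0,v_1\oplus0)$ with $(u_1,v_1)$ reduced, of some order $n\ge1$.

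On the zero block we take $a=b=\operatorname{diag}(\sqrt{\lambda_{n+1}},\dots,\sqrt{\lambda_r})$. It remains to treat a reduced pair of order $n$, again called $(u,v)$, with the eigenvalues $1,\lambda_2,\dots,\lambda_n$.

*Step 2: reduced pairs.* Let $|\omega|=\sum_i\omega_i$, $d_i=\varepsilon^i$ and $D=\operatorname{diag}(d_i)$. For a Hermitian matrix $Z$, set

$$\hat u=GuG^*,\quad\hat v=G^{-*}vG^{-1},\quad\tilde u=D\hat uD,\quad\tilde v=D^{-1}\hat vD^{-1},\quad a=|\omega|^{-1/2}D^2,\quad b=\mathcal L_a^{-1}Z.$$

Then $b=|\omega|^{1/2}D^{-1}\sigma D^{-1}$, where $\sigma_{ij}=2d_id_jZ_{ij}/(d_i^2+d_j^2)$. The equation $b\circ\tilde u=a\circ\tilde v$ becomes

$$|\omega|\,\frac{d_j^2(\sigma\hat u)_{ij}+d_i^2(\hat u\sigma)_{ij}}{d_i^2+d_j^2}-\hat v_{ij}=0\qquad(1\le i,j\le n).\tag{8}$$

First take $Z=\zeta\zeta^T$, where $\zeta_i=\sqrt{\omega_i/|\omega|}$. The left side of (8) extends smoothly to $\varepsilon=0$. There $|\omega|\sigma=\operatorname{diag}(\omega)$, and (8) is the equation $E(G,\omega)=0$. By Lemma 5, we can fix $\varepsilon>0$ such that (8) has a solution $(G,\omega)$ with surjective differential and $\sigma\succ0$. At this solution, $a,b\succ0$.

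Next let $U(\omega)$ be the orthogonal matrix obtained from $\zeta,\mathbf e_2,\dots,\mathbf e_n$ by the Gram–Schmidt process, and take

$$Z=U(\omega)\operatorname{diag}(1,\lambda_2,\dots,\lambda_n)U(\omega)^T+t^2\,\tilde u\circ\tilde v.$$

This deforms (8) smoothly, with parameters $\lambda_2,\dots,\lambda_n,t$. The solution persists when they are small, and the last two conditions in (7) hold by continuity.

This proves the theorem for $\mathbf S^r$, with a scaling of the form $x\mapsto BxB^*$. By the polar decomposition of $B$ and a unitary conjugation, we may take $g=\mathcal P_h$ with $h\succ0$.

*Step 3: the remaining simple algebras.* It is enough to find a subalgebra that contains $e,u,v$ and is isomorphic to some $\mathbf S^r$. Indeed, eigenvalues in such a subalgebra agree with those in $\mathbf V$, and $\mathcal P_h$ is a scaling of $\mathbf V$.

In a second-order cone algebra $\mathbf R\times\mathbf R^k$, $k\ge2$, choose a plane in $\mathbf R^k$ containing the vector parts of $u$ and $v$. Together with $e$, it spans a copy of the real algebra $\mathbf S^2$.

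In the algebra of $3\times3$ Hermitian octonion matrices, make $u$ diagonal by (F4). For a unit octonion $\theta$, the element $p=\begin{pmatrix}0&\theta\\\bar\theta&0\end{pmatrix}\oplus1$ satisfies $p^2=e$, so $\mathcal P_p$ is an algebra automorphism. It keeps $u$ diagonal and replaces $v_{12}$ by $\theta\bar v_{12}\theta$. This entry is real if we choose $\theta$ with $|v_{12}|\theta^2=v_{12}$. The other two off-diagonal entries lie in a quaternion subalgebra, as any two octonions do. So $u$ and $v$ lie in a quaternionic $\mathbf S^3$.

By the classification of simple algebras [6], all cases are covered. □

## 4 Nonsingularity of the Newton Matrices

We first show that Assumption 1 is necessary when the weight is close enough to rank one.

**Theorem 2** *Suppose that Assumption 1 fails. Then there is $\delta>0$ such that the following hold for every $w\in\mathbf K$ with $\rho(w)<\delta$.*

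*(i) For every sufficiently small $\hat\mu>0$, some matrix $\mathrm J^g_{\mathrm H}(z,\hat z)$ with smoothing parameter $\hat\mu$ is singular.*

*(ii) If $F$ is affine, there are a scaling $g$ and a vector $q$ such that (1), with $F$ replaced by $F^g-q$, has at least two solutions.*

*Proof* If $F'_y\Lambda=0$ at some point with $\Lambda\ne0$, then (i) is immediate. For (ii), use the points $(e,w,0)$ and $(e,w,\Lambda)$ with $q=F(e,w,0)$.

Otherwise, $F'(x,s,y)(u,-v,\Lambda)=0$ at some point, where $(u,v)\ne0$ and each factor has $\langle u_\nu,v_\nu\rangle>0$ or $u_\nu=v_\nu=0$. Apply Theorem 1 in the factors of the first kind, and let $\delta$ be the least of the resulting constants. In the other factors, take $g_\nu=I$ and $a_\nu=b_\nu=\sqrt{W_\nu}$. Then (7) can be satisfied on $\mathbf V$ whenever $\rho(W)<\delta$ and $t\geq0$ is small.

For (i), take $t=0$ and $W=w+\hat\mu^2e$. We have $\rho(W)<\delta$ for small $\hat\mu$, and (4) gives a nonzero null vector.

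For (ii), take $W=w$ and a small $t>0$. By (7),

$$(a\pm t\tilde u)\circ(b\mp t\tilde v)=a\circ b-t^2\,\tilde u\circ\tilde v=w.$$

Hence both points $(a\pm t\tilde u,\ b\mp t\tilde v,\ \pm t\Lambda)$ are solutions for $q=F^g(a,b,0)$. □

For affine $F$, the matrix in (i) is the ordinary Jacobian of the scaled smoothing system at $\hat z$. So the first linear system of the method in [18] is singular when the method starts at that point.

We now show that weights bounded away from rank one behave differently.

**Lemma 6** *Let $\mathbf V$ be simple of rank $r\ge2$. Let $W\succ0$, $(a,b)\in\Gamma_W$ and $b\circ u=a\circ v$. Suppose that $u\succ0$ and $v\preceq f_0-\frac12u^{-1}$ for some $f_0\in\mathbf K$ of rank one. Then*

$$\langle u,v\rangle\ge\frac14\sqrt{\frac{\rho(W)}{r-1}}.$$

*Proof* Put $\tau=\langle u,v\rangle$, $\xi=\mathcal L_a^{-1}u$ and $a'=\mathcal P_\xi a$. Then $\mathcal P_{e+t\xi}a=a+2tu+t^2a'$. Define $b'$ in the same way from $b$ and $v$. By (F1) and (5), we have $a',b'\in\mathbf K$ and, for all real $t$,

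$$a+2tu+t^2a'\succeq0,\quad b+2tv+t^2b'\succeq0,\quad\langle a',b\rangle\le2\tau,\quad\langle b',a\rangle\le2\tau.\tag{9}$$

Applying (F2) to $\lambda_1(W)e-W$, and taking the trace of $a\circ b=W$, we also get

$$b\preceq\lambda_1(W)a^{-1},\qquad\langle a,b\rangle=\operatorname{tr}W.\tag{10}$$

From now on we use only (9), (10) and the two inequalities assumed for $u$ and $v$. They persist when a scaling $g$ is applied to $a,a',u$ and $g^{-*}$ is applied to $b,b',v,f_0$. So we may assume that $a=e$.

Let $b=\sum_i\beta_ic_i$ be a spectral decomposition with $\beta_1\ge\cdots\ge\beta_r>0$. By (10),

$$\beta_1\le\lambda_1(W),\qquad(r-1)\beta_2\ge\operatorname{tr}W-\beta_1\ge\lambda_2(W).\tag{11}$$

Put $p=c_1+c_2$. The element $\mathcal P_pf_0$ has rank at most one, being a limit of scalings of $f_0$. It lies in the rank-two algebra $\mathbf V(p,1)$. So there is a primitive idempotent $f\preceq p$ with $\langle f,f_0\rangle=\langle f,\mathcal P_pf_0\rangle=0$.

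We have $\beta_2f\preceq b$ and $f\preceq a$. Pair the two quadratics in (9) with $f$. Their discriminants are nonpositive, so

$$\langle f,u\rangle^2\le\langle f,a\rangle\langle f,a'\rangle\le\frac{2\tau}{\beta_2},\qquad\langle f,v\rangle^2\le\langle f,b\rangle\langle f,b'\rangle\le2\tau\beta_1.$$

On the other hand, the Cauchy–Schwarz inequality in the spectral decomposition of $u$ gives

$$-\langle f,u\rangle\langle f,v\rangle\ge\tfrac12\langle f,u\rangle\langle f,u^{-1}\rangle\ge\tfrac12.$$

Hence $\frac12\le2\tau\sqrt{\beta_1/\beta_2}$, and (11) completes the proof. □

**Theorem 3** *Suppose that some factor of $\mathbf V$ has rank at least two, and let $\delta>0$. There is a linear transformation $M$ such that $F(x,s)=Mx+q-s$ violates Assumption 1, and yet the following hold for every scaling $g$, every $q$, and every $w\in\mathbf K$ with $\rho(w)\ge\delta$.*

*(i) All matrices $\mathrm J^g_{\mathrm H}(z,\hat z)$ are nonsingular.*

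*(ii) If $w\succ0$, then wLCP$(M^g,q,w)$ has exactly one solution.*

*Proof* On the factors equal to $\mathbf R$, we let $M$ be the identity, and these factors decouple. So assume that every factor has rank $r_\nu\ge2$, and put $r=\sum_\nu r_\nu=\|e\|^2$.

Choose primitive idempotents $c_\nu\in\mathbf V_\nu$, and define $\bar v\perp e$ by $\bar v_\nu=r_\nu c_\nu-e_\nu$. For $u=\theta e+u'$ with $u'\perp e$, set

$$Mu=u'-\theta\bar v+r^{-1}\langle\bar v,u'\rangle e-\varepsilon^2\theta e.$$

Then $\langle u,Mu\rangle=\|u'\|^2-r\varepsilon^2\theta^2$. Assumption 1 fails, because $\langle e_\nu,(Me)_\nu\rangle=-r_\nu\varepsilon^2<0$ for all $\nu$.

Suppose that $u\ne0$ and $\langle u,Mu\rangle\le0$. Then $\theta\ne0$, and we normalize $\theta=1$. It follows that $u=e+O(\varepsilon)$ and $v:=-Mu=\bar v+O(\varepsilon)$, uniformly in $u$. For sufficiently small $\varepsilon$, every such $u$ therefore satisfies

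$$u\succ0,\quad v_\nu\preceq r_\nu c_\nu-\tfrac12u_\nu^{-1}\ \text{ for all }\nu,\quad Mu\notin\mathbf K,\quad\langle u,v\rangle\le r\varepsilon^2<\tfrac14\sqrt{\delta/r}.\tag{12}$$

We claim that, if $W\succ0$, $\rho(W)\ge\delta$ and $(a,b)\in\Gamma_W$, then

$$b\circ gu=a\circ g^{-*}v,\quad v=-Mu\quad\Longrightarrow\quad u=0.\tag{13}$$

Indeed, Lemma 1 gives $\langle u_\nu,v_\nu\rangle\ge0$ for all $\nu$. If $u\ne0$, then (12) holds after normalization. By (F1), the scaled pair satisfies the hypotheses of Lemma 6 in each factor. In a factor with $\rho(W_\nu)\ge\delta$, that lemma contradicts the last inequality in (12).

Part (i) follows from (4) and (13) with $W=w+\hat\mu^2e$.

For (ii), consider the map $\Theta_w$ associated with $M^g$. Differentiating $x_w(d)\circ s_w(d)=w$ and using (13) with $W=w$, we see that its Jacobian is everywhere nonsingular. By (12), wLCP$(M,0,0)$ has only the zero solution, and hence so does wLCP$(M^g,0,0)$. Thus $\Theta_w$ is proper by Lemma 3. A proper local diffeomorphism of $\mathbf V$ is a bijection [13, Sect. 5.3]. □

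Lemma 2 and Theorems 2 and 3 together answer the question of the introduction.

**Corollary 1** *For a nonempty set $\Omega\subseteq\mathbf K$, the following statements are equivalent.*

*(a) For every $m$ and $F$, Assumption 1 is necessary and sufficient for the nonsingularity of $\mathrm J^g_{\mathrm H}(z,\hat z)$ for all $w\in\Omega$ and all $g$, $z$, $\hat z$.*

*(b) $\inf_{w\in\Omega}\rho(w)=0$.*

*In particular, a single weight has property (a) if and only if it has rank one in every factor other than $\mathbf R$.*

## 5 Unique Solvability

Following [1], we say that $M$ has the *Cartesian $P_0$-property* if for every $u\ne0$ there is an index $\nu$ with $u_\nu\ne0$ and $\langle u_\nu,(Mu)_\nu\rangle\ge0$. On a simple algebra, this is monotonicity.

**Lemma 7** *The map $F(x,s)=Mx+q-s$ satisfies Assumption 1 if and only if $M$ has the Cartesian $P_0$-property.*

*Proof* The "if" part is immediate. Suppose that the property fails at $u$. Choose an orthonormal basis in each factor, with first vector parallel to $u_\nu$ when $u_\nu\ne0$. In these coordinates, $u_i(Mu)_i<0$ whenever $u_i\ne0$. So the matrix of $M$ has a negative principal minor [5, Theorem 3.4.2].

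Therefore $\det(M+D)$ takes both signs on the positive diagonal matrices $D$, and it vanishes for one of them. For a nonzero null vector $u'$ of $M+D$, the pair $(u',Mu')=(u',-Du')$ violates Assumption 1. □

For positive definite weights, the inequality in the next lemma is known; see [12, 20]. We need its equality case for singular weights.

**Lemma 8** *Let $(x,s),(x',s')\in\Gamma_w$, and put $u=x-x'$ and $v=s'-s$. Then $\langle u,v\rangle\ge0$. If equality holds, then $u$ and $v$ have orthogonal supports. If also $w\succ0$, then $u=v=0$.*

*Proof* Let $w\succ0$, $h\ne0$ and $k=\phi_w'(d)h$. Differentiating $x_w(d)\circ s_w(d)=w$ gives

$$s_w(d)\circ(h+k)=x_w(d)\circ(h-k).$$

So $\|k\|<\|h\|$ by Lemma 1, and $\phi_w$ strictly decreases distances. By continuity, $\phi_w$ is nonexpansive for every $w\in\mathbf K$. With $d=x-s$ and $d'=x'-s'$, we have

$$4\langle u,v\rangle=\|d-d'\|^2-\|\phi_w(d)-\phi_w(d')\|^2.$$

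This proves the first and last assertions.

Now suppose that $\langle u,v\rangle=0$. A nonexpansive map of a Euclidean space that preserves the distance between two points sends their midpoint to the midpoint of their images. Hence $a=(x+x')/2$ and $b=(s+s')/2$ satisfy $(a,b)\in\Gamma_w$. Moreover, $b\circ u-a\circ v=x\circ s-x'\circ s'=0$.

Let $p$ and $p'$ be the supports of $a$ and $b$. Since $x,x'\preceq2a$ and $s,s'\preceq2b$, we have $u\in\mathbf V(p,1)$ and $v\in\mathbf V(p',1)$. So $u=a\circ\xi$ for some $\xi\in\mathbf V(p,1)$. By (5),

$$\langle\xi^2,w\rangle=\langle\mathcal P_\xi a,b\rangle=0.$$

Since $a\succeq\varepsilon p$ for some $\varepsilon>0$ and $\mathcal P_\xi p=\xi^2$, we also get $\langle\xi^2,b\rangle=0$. By (F3), $\xi\circ w=0$ and $\mathcal L_\xi$ commutes with $\mathcal L_b$. Therefore

$$b\circ u=\mathcal L_b\mathcal L_\xi a=\xi\circ w=0.$$

As $b\in\mathbf K$, the kernel of $\mathcal L_b$ is $\mathbf V(p',0)$. So $u\in\mathbf V(p',0)$ and $v\in\mathbf V(p',1)$. □

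**Theorem 4** *For a linear transformation $M$ of $\mathbf V$, the following statements are equivalent.*

*(a) wLCP$(M^g,q,w)$ has exactly one solution for every scaling $g$, every $q\in\mathbf V$ and every $w\in\mathbf K$.*

*(b) $M$ has the GUS property, and there is a weight $w$ with $\rho(w)=0$ such that wLCP$(M^g,q,w)$ has at most one solution for all $g$ and $q$.*

*(c) $M$ has the GUS property and the Cartesian $P_0$-property.*

*Proof* Clearly (a) implies (b). By Theorem 2(ii) and Lemma 7, (b) implies (c).

Both properties in (c) are invariant under scaling, so it remains to derive (a) for $g=I$. We prove the following claim by induction on $\ell$.

*Claim.* If $M$ has the Cartesian $P_0$-property and every wLCP$(M,q,0)$ has at most one solution, then every wLCP$(M,q,w)$ has exactly one solution, which depends continuously on $w$.

It is enough to prove uniqueness. Indeed, $\Theta_w$ is then injective, and it is proper by Lemma 3. Its image is open by invariance of domain and closed by properness, so it is onto. Continuity in $w$ follows from Lemma 3 and uniqueness.

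Let $x$ and $x'$ be two solutions, and put $u=x-x'$. We first show that

$$\langle u_\nu,(Mu)_\nu\rangle\ge0\qquad\text{for every }\nu.\tag{14}$$

This is clear if $\ell=1$ or $u_\nu=0$. Otherwise, let $M'$ be the compression of $M$ to the product of the factors other than $\mathbf V_\nu$. It has the Cartesian $P_0$-property. Its unweighted problems have at most one solution, because two solutions extend to two solutions for $M$ on taking $x_\nu=0$ and $q_\nu$ a large multiple of $e_\nu$. So the claim holds for $M'$.

With $x_\nu$ held fixed, the other components of $x$ solve a weighted problem for $M'$. Add $\varepsilon$ times the identity to its weight and solve again. This gives $x^\varepsilon\to x$ as $\varepsilon\downarrow0$, with $x^\varepsilon_\nu=x_\nu$. Construct $x'^\varepsilon$ in the same way, and put $u^\varepsilon=x^\varepsilon-x'^\varepsilon$.

By Lemma 8, each $j\ne\nu$ has $u_j^\varepsilon=0$ or $\langle u^\varepsilon_j,(Mu^\varepsilon)_j\rangle<0$. The Cartesian $P_0$-property forces $\langle u_\nu,(Mu^\varepsilon)_\nu\rangle\ge0$. Letting $\varepsilon\downarrow0$ proves (14).

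Now apply Lemma 8 in each factor, with $v=-Mu$. By (14), equality holds there, so $u$ and $Mu$ have orthogonal supports. Taking positive and negative parts, put

$$q_0=(Mu)^+-Mu^+=(Mu)^--Mu^-.$$

Both $u^+$ and $u^-$ solve wLCP$(M,q_0,0)$. Hence $u^+=u^-$, which means $u=0$. □

On the orthant, statement (c) says that $M$ is a $P$-matrix, in agreement with [2, 15]. On an irreducible cone, it says that $M$ is monotone and has the GUS property.

## 6 Examples

The first example shows that the scalings are essential in Theorems 2 and 4.

**Example 1** Let $k\in\mathbf K$ and $M_0x=x+\langle k,x\rangle e$. The solutions of wLCP$(M_0,q,w)$ are the points $x=x_w(-q-\theta e)$ for which

$$\theta=\langle k,x_w(-q-\theta e)\rangle.\tag{15}$$

Let $w\succ0$ and $(a,b)=(x_w(d),s_w(d))$. The derivative of $x_w$ at $d$ in the direction $e$ is $\mathcal L_{a+b}^{-1}a$, which lies in $\mathbf K$ by (F2). So the right side of (15) is continuous and nonincreasing in $\theta$. By continuity, this holds for every $w\in\mathbf K$. Hence wLCP$(M_0,q,w)$ has exactly one solution for all $q$ and $w$. In particular, $M_0$ has the GUS property.

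The unscaled Newton matrices are also nonsingular. Indeed, (4) with $g=I$ gives $u=-\langle k,u\rangle\mathcal L_{a+b}^{-1}a$. Pairing with $k$ shows that $\langle k,u\rangle=0$, and so $u=0$.

Now let $c_1,c_2$ be orthogonal primitive idempotents in one simple factor. For $k=6c_1$ and $u=c_1-2c_2$, we get $\langle u,M_0u\rangle=5-6<0$. So $M_0$ does not have the Cartesian $P_0$-property.

**Corollary 2** *The GUS property of $M$ implies that wLCP$(M,q,w)$ has exactly one solution for all $q\in\mathbf V$ and $w\in\mathbf K$ if and only if every factor of $\mathbf V$ is $\mathbf R$. On any other algebra, the implication fails for some $w\succ0$.*

*Proof* The "if" part is the theorem of [2]. On any other algebra, take $M_0$ from the last paragraph of Example 1. There are weights $w\succ0$ with arbitrarily small $\rho(w)$. By Theorem 2(ii), some wLCP$(M_0^g,q,w)$ with $w\succ0$ has two solutions. The transformation $M_0^g$ still has the GUS property. □

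**Example 2** The failure can be checked in exact arithmetic on real symmetric $2\times2$ matrices. Let

$$h=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\xi=\begin{pmatrix}2\\-1\end{pmatrix},\qquad Mx=hxh+23(\xi^Tx\xi)\,h.$$

Then $M=M_0^g$ with $g=\mathcal P_{h^{-1/2}}$ and $k=23h^{-1/2}\xi\xi^Th^{-1/2}$, so $M$ has the GUS property. Take

$$q=-\begin{pmatrix}2664&1388\\1388&1136\end{pmatrix},\qquad w=\begin{pmatrix}69&-70\\-70&12431\end{pmatrix}\succ0.$$

Problem (2) has the two positive definite solutions

$$x=\begin{pmatrix}3&2\\2&53\end{pmatrix},\ s=\begin{pmatrix}31&-12\\-12&235\end{pmatrix}\qquad\text{and}\qquad x=\begin{pmatrix}1&-2\\-2&47\end{pmatrix},\ s=\begin{pmatrix}93&12\\12&265\end{pmatrix}.$$

## 7 Conclusions

On a nonpolyhedral symmetric cone, the weight determines whether the usual assumption behind smoothing Newton methods can be relaxed. If nonsingularity is required in every scaling, a weight of rank one in each factor other than $\mathbf R$ makes the Cartesian $P_0$-property necessary, and no other single weight does. The same property, together with the GUS property, characterizes the linear problems that are uniquely solvable for all weights, right-hand sides and scalings.

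Two questions remain open. The constant $\delta$ in Theorem 2 is not explicit, and it would be useful to bound it in terms of how far $F'$ is from satisfying Assumption 1. It would also be interesting to describe the transformations that are uniquely solvable for all weights without scaling, such as the one in Example 1.

## References

1. Chen, X., Qi, H.: Cartesian $P$-property and its applications to the semidefinite linear complementarity problem. Math. Program. **106**, 177–201 (2006)
2. Chi, X.N., Gowda, M.S., Tao, J.: The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra. J. Glob. Optim. **73**, 153–169 (2019). arXiv:1710.03162
3. Chua, C.B.: A new notion of weighted centers for semidefinite programming. SIAM J. Optim. **16**, 1092–1109 (2006)
4. Chua, C.B., Yi, P.: A continuation method for nonlinear complementarity problems over symmetric cones. SIAM J. Optim. **20**, 2560–2583 (2010)
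5. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
6. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
7. Gowda, M.S., Song, Y.: On semidefinite linear complementarity problems. Math. Program. **88**, 575–587 (2000)
8. Gowda, M.S., Sznajder, R.: Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. Math. Oper. Res. **31**, 109–123 (2006)
9. Kempf, G., Ness, L.: The length of vectors in representation spaces. In: Algebraic Geometry, Lecture Notes in Mathematics, vol. 732, pp. 233–243. Springer, Berlin (1979)
10. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
11. Lu, N., Huang, Z.H.: A smoothing Newton algorithm for a class of non-monotonic symmetric cone linear complementarity problems. J. Optim. Theory Appl. **161**, 446–464 (2014)
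12. Monteiro, R.D.C., Pang, J.-S.: On two interior-point mappings for nonlinear semidefinite complementarity problems. Math. Oper. Res. **23**, 39–60 (1998)
13. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
14. Potra, F.A.: Weighted complementarity problems—a new paradigm for computing equilibria. SIAM J. Optim. **22**, 1634–1654 (2012)
15. Samelson, H., Thrall, R.M., Wesler, O.: A partition theorem for Euclidean $n$-space. Proc. Am. Math. Soc. **9**, 805–807 (1958)
16. Shida, M., Shindoh, S., Kojima, M.: Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. SIAM J. Optim. **8**, 387–396 (1998)
17. Tang, J.Y., Zhang, H.C.: A nonmonotone smoothing Newton algorithm for weighted complementarity problems. J. Optim. Theory Appl. **189**, 679–715 (2021)
18. Tang, J.Y., Zhou, J.C., Zhang, H.C.: An accelerated smoothing Newton method with cubic convergence for weighted complementarity problems. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-022-02152-6
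19. Tunçel, L., Wolkowicz, H.: Strengthened existence and uniqueness conditions for search directions in semidefinite programming. Linear Algebra Appl. **400**, 31–60 (2005)
20. Yoshise, A.: Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. SIAM J. Optim. **17**, 1129–1153 (2006)
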